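# Value-Gradient Policy Iteration at a Corner of the Value Function: Frozen Shocks and Wrong Limits in One Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value-gradient policy iteration PI-lambda of Bensoussan, Han, Yam and Zhou converges when the discount is large. We ask where it places the switch of the feedback when the value function has a corner. We work in one dimension with quadratic control cost, where PI-lambda is the Picard iteration for Burgers' equation. For the discounted problem with smooth data, suppose that the corner is not a steady state and that the forcing is constant on no interval. Then the initial policies leading to the value-gradient form a set with empty interior. For the finite-horizon problem without drift or running state cost, suppose that the terminal slope is analytic and bounded, with a bounded derivative that attains a negative minimum. Then every initial policy succeeds before the first shock time, and only a nowhere dense set succeeds after it. In both cases the switch freezes at a tower-exponential rate, before the initial policy is forgotten. We also prove convergence to some limit from every bounded smooth initial velocity. This holds at every discount if the forcing is bounded and strictly decreasing through zero, and on every horizon if the terminal slope turns only at global extrema.

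**Keywords.** Optimal control, policy iteration, value-gradient, Skiba point, Burgers' equation, entropy solution.

**AMS subject classifications.** 49L25, 65K10, 35L67

## 1. Introduction

Policy iteration replaces the Hamilton–Jacobi equation (HJE) of a control problem by a sequence of linear equations. Bensoussan, Han, Yam and Zhou [1] introduced a version, PI-lambda, that iterates on the value-gradient $\lambda=\nabla\Phi$ without using the value function $\Phi$. They proved linear convergence for large discounts, where the iterates are uniformly Lipschitz, and they indicated a finite-horizon version.

Outside that regime $\Phi$ may have corners, known in economics as Skiba points [11]. The optimal feedback switches at a corner, and its position is fixed by the equality of two costs. PI-lambda never compares costs. However, it builds the jump gradually from a smooth policy, as a viscous approximation does, and this process might select the correct position. Where does it put the switch?

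The literature mostly avoids this regime. For classical policy iteration, convergence is obtained with artificial or genuine viscosity [3, 6, 12]; see also the splitting method of [2]. Fairbank and Alonso [5] relate learned value-gradients to local optimality. For Burgers' equation, iteration by linear transport equations is the standard construction of smooth solutions before the first shock [9].

The closest work is that of Lions and Seeger [8]. For monotone transport systems in any dimension, they prove that minimal and maximal fixed points exist. For Burgers' equation with a single initial jump, they exhibit fixed points whose shock travels at variable speeds between the two states. The existence of wrong fixed points is therefore due to them. To our knowledge, it was not known whether the iteration converges past a shock from an arbitrary start, or whether the correct solution attracts an open set of starts.

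In the present paper we study the exact iteration in one dimension with quadratic control cost. The results are as follows.

1. In the discounted problem, suppose that $\Phi$ has a corner that is not a steady state, and that the forcing $f$ in (2.1) is constant on no interval. Then no open set of smooth initial policies leads to $\Phi'$ (Theorem 3.3). No monotonicity is assumed.
2. If $f$ is bounded, has a zero and satisfies $f'<0$, the iteration converges at every discount from every bounded smooth initial velocity (Theorem 3.4).
3. In the finite-horizon problem without drift or running state cost, the iteration converges almost everywhere on every horizon if the terminal slope turns only at global extrema (Theorem 4.1).
4. For analytic terminal slopes satisfying Assumption 2.4, it fails to converge to the entropy solution for an open dense set of initial policies as soon as the horizon exceeds the first shock time (Theorem 4.5).

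The negative results compare two rates. If the iterates approach the correct jump, their transition layer shrinks like the reciprocal of a tower of exponentials. The displacement caused by a suitable perturbation of the initial policy shrinks at most geometrically or factorially. Hence the perturbed sequence cannot have the same limit. Two tools are borrowed: Harten's total variation argument [7], which we apply in the iteration index, and Sturm's counting of sign changes [10].

Section 2 formulates the two problems. Sections 3 and 4 treat the infinite and the finite horizon. Section 5 gives examples, and Section 6 concludes.

## 2. Problem Formulation and Review of PI-lambda

### 2.1. Discounted control problem in infinite horizon

Let $\rho>0$, let $g_1,V\in C^\infty(\mathbb R)$, and set
$$\Phi(x)=\inf_{a(\cdot)}\int_0^\infty e^{-\rho t}\big(\tfrac12a(t)^2+V(x(t))\big)\,dt,\qquad \dot x=g_1(x)+a,\quad x(0)=x .$$
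The optimal feedback is $a=-\Phi'$. Define
$$u=\Phi'-g_1,\qquad f=V'+g_1g_1'-\rho g_1. \tag{2.1}$$
Pontryagin's system becomes $\dot x=-u$, $\dot u=\rho u-f(x)$, so its steady states are the zeros of $f$. The HJE reads $\rho\Phi=V+\frac12g_1^2-\frac12u^2$.

We call $\sigma$ a *corner* if $\Phi$ is Lipschitz near $\sigma$ and $\Phi'$ has one-sided limits $\Phi'(\sigma-)>\Phi'(\sigma+)$. The HJE and the continuity of $\Phi$ then give
$$u(\sigma-)=-u(\sigma+)>0. \tag{2.2}$$

**Assumption 2.1.** $\Phi$ has a corner at $\sigma$, $f(\sigma)\ne0$, and $f$ is constant on no interval.

**Assumption 2.2.** $f$ is bounded, $f'<0$ and $f(0)=0$.

### 2.2. Policy iteration for the value-gradient

One step of PI-lambda solves
$$\rho\lambda^{(k+1)}-(g_1-\lambda^{(k)})(\lambda^{(k+1)})'=g_1'\lambda^{(k)}+V'.$$
With $u_k=\lambda^{(k)}-g_1$, this is
$$\rho u_{k+1}+u_ku_{k+1}'=f. \tag{2.3}$$
Following [1], we solve it along characteristics:
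$$u_{k+1}(x)=\int_0^\infty e^{-\rho t}f(x(t))\,dt,\qquad \dot x=-u_k(x),\quad x(0)=x. \tag{2.4}$$
A trajectory stops if it reaches a zero of $u_k$. The iteration is *defined* if all trajectories exist for all time and all these integrals converge. This is automatic when $f$ and $u_0$ are bounded.

For smooth $u_0$, each iterate is continuous except possibly at zeros that it shares with $f$, and it is $C^1$ near its other zeros. This follows by induction. On $\{u_k\neq0\}$, the function $u_{k+1}$ is a $C^1$ solution of (2.3). At a zero $z$ of $u_k$ it equals $f(z)/\rho$. If $f(z)\ne0$, then $u_k$ is Lipschitz near $z$, so nearby trajectories stay close to $z$ for a long time and $u_{k+1}$ is continuous at $z$.

### 2.3. Control problem in finite horizon

Now take $\dot x=a$, running cost $\frac12a^2$, terminal cost $h$ and no discount. Let $t\in[0,T]$ be the time to go, and let $\varphi=h'\in C_b^1(\mathbb R)$. The value function is
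$$\Phi(t,x)=\min_\xi\Big\{h(\xi)+\frac{(x-\xi)^2}{2t}\Big\}.$$
Its derivative $u=\partial_x\Phi$ is the entropy solution of $\partial_tu+u\,\partial_xu=0$ with datum $\varphi$ [4, §§3.3–3.4]. The finite-horizon PI-lambda of [1] is
$$\partial_tu_{k+1}+u_k\,\partial_xu_{k+1}=0,\qquad u_{k+1}(0,\cdot)=\varphi. \tag{2.5}$$
The initial guess $u_0$ lies in $\mathcal G=C_b^1([0,T]\times\mathbb R)$, which we equip with the sup norm. For $k\geq1$ define
$$\dot X_k(t,\xi)=u_{k-1}(t,X_k(t,\xi)),\qquad X_k(0,\xi)=\xi,\qquad Y_k(t,\cdot)=X_k(t,\cdot)^{-1}.$$
Then $u_k=\varphi\circ Y_k\in\mathcal G$. By Grönwall's inequality, each $Y_k$ and $u_k$ depends continuously on $u_0$ in the sup norm.

**Assumption 2.3.** The line is a locally finite union of closed intervals with disjoint interiors, on each of which $\varphi$ is monotone and nonconstant. At every finite endpoint, $\varphi$ attains its global maximum or minimum.

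**Assumption 2.4.** $\varphi$ is real-analytic, and $\varphi'$ attains a negative minimum $-1/t_*$.

**Notations.** The tower of exponentials is $E_0=1$, $E_{j+1}=\exp E_j$. A tilde marks objects belonging to a second sequence of iterates.

## 3. Analysis of PI-lambda in Infinite Horizon

### 3.1. Freezing of the threshold

Given positive constants $\eta,M,c_0,C_0$, put
$$C_1=C_0+\rho M,\qquad\theta=\frac{\eta}{2C_1},\qquad\varepsilon=\min\Big\{\frac\eta5,\frac{c_0\theta}2\Big\},\qquad L=\frac{\varepsilon\theta}2 .$$

**Lemma 3.1.** *Let $J$ be a compact interval with left endpoint $x_0$ and length at most $L$, on which $c_0\le-f\le C_0$. Suppose that $u_K$ has a zero in $J$ and that $\eta\le u_k(x_0)\le M$ for all $k\ge K$. Then the first zero $z_k$ of $u_k$ in $J$ decreases to a limit $z_\infty$, and*
$$z_k-z_\infty\le L/E_{k-K-2}\qquad(k\ge K+2).$$

*Proof.* Since $u_{k+1}(z_k)=f(z_k)/\rho<0$, the zero $z_{k+1}$ exists and $z_{k+1}<z_k$. By (2.3), $u_{k+1}$ is $C^1$ and decreasing on $[x_0,z_{k+1}]$, where
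$$c_0/u_k\le-u_{k+1}'\le C_1/u_k. \tag{3.1}$$

The travel time $t_k(x)=\int_{x_0}^xdy/u_k(y)$ is infinite at $z_k$. Define $p_k<z_k$ by $t_k(p_k)=\theta$. By (3.1),
$$u_{k+1}\ge\eta/2\quad\text{on }[x_0,p_k]. \tag{3.2}$$
Thus $t_{k+1}(p_k)\le2L/\eta<\theta$. So $p_k$ increases, and $p_k\le z_\infty$.

For $k>K$, let $m_k$ be the minimum of $-u_k'$ on $\{x\in[x_0,z_k]:u_k(x)\le\varepsilon\}$. The travel time through $\{u_k\ge\varepsilon\}$ is at most $L/\varepsilon=\theta/2$. Integrating $-u_k'/u_k\ge m_k/u_k$ over the rest of $[x_0,p_k]$ gives $u_k(p_k)\le\varepsilon e^{-m_k\theta/2}$. With (3.2), we obtain for $x\in[x_0,z_{k+1}]$
$$u_{k+1}(x)\le2\varepsilon\quad\Longrightarrow\quad u_k(x)\le\varepsilon e^{-m_k\theta/2}. \tag{3.3}$$
Now (3.1) and $\varepsilon\le c_0\theta/2$ yield $m_{k+1}\theta/2\ge e^{m_k\theta/2}$. Hence $m_k\theta/2\ge E_{k-K-2}$, and
$$z_k-z_\infty\le z_k-p_k\le\varepsilon/m_k\le L/E_{k-K-2}.\qquad\square$$

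**Lemma 3.2.** *Let two sequences satisfy the hypotheses of Lemma 3.1 with the same $J$, $K$ and constants, and let $\tilde u_k(x_0)=u_k(x_0)$ for $k\ge K$. If $\tilde u_K\ge u_K$ on $J$, with strict inequality at some $y\in(x_0,z_\infty)$, then $\tilde z_\infty>z_\infty$.*

*Proof.* If $\tilde u_k\geq u_k$ on $[x_0,z_k]$, then $d=\tilde u_{k+1}-u_{k+1}$ satisfies on $[x_0,z_{k+1}]$
$$d'=-\frac{\rho\,d}{\tilde u_k}+(\rho u_{k+1}-f)\Big(\frac1{u_k}-\frac1{\tilde u_k}\Big),\qquad d(x_0)=0 .$$
By induction, for $k>K$ we have $\tilde u_k\ge u_k$ on $[x_0,z_k]$, with strict inequality on $[y,z_k]$.

For $0\le v\le\eta$, let $y_k(v)$ be the inverse of $u_k$ on $[x_0,z_k]$, and define $\tilde y_k$ likewise. Put
$$Z_k=\tilde y_k-y_k\ge0,\qquad\delta_k=\min_{[0,\varepsilon]}Z_k .$$
Since $p_k\to z_\infty>y$, (3.2) shows that $\delta_k>0$ for large $k$.

Fix $k\ge K+2$ and $v\le2\varepsilon$, and write $x=y_{k+1}(v)$ and $Z=Z_{k+1}(v)$. By (2.3),
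$$-Z'=\frac{\tilde u_k(x+Z)}{\rho v-f(x+Z)}-\frac{u_k(x)}{\rho v-f(x)} .$$
By (3.3), $u_k(x)\le\varepsilon$, so $\tilde u_k(x+\delta_k)\ge u_k(x)$. Also $-\tilde u_k'\ge c_0/M$ by (3.1). Therefore, whenever $Z\le\delta_k$,
$$-Z'\ge\frac{c_0(\delta_k-Z)}{MC_1}-\frac{\varepsilon\max_J|f'|}{c_0^2}Z=:c_1\delta_k-c_2Z,$$
where $c_2\ge c_1>0$ do not depend on $k$.

Let $v$ decrease from $2\varepsilon$, where $Z\ge0$. The gap $Z$ grows at rate at least $c_1\delta_k/2$ while it is below $c_1\delta_k/(2c_2)$. Thus
$$\delta_{k+1}\ge\min\{c_1\varepsilon/2,\ c_1/(2c_2)\}\,\delta_k .$$
So $\delta_k$ decays at most geometrically. By Lemma 3.1, for large $k$,
$$\tilde z_\infty\ge\tilde z_k-L/E_{k-K-2}\ge z_\infty+\delta_k-L/E_{k-K-2}>z_\infty.\qquad\square$$

### 3.2. The value-gradient attracts no open set

**Theorem 3.3.** *Let Assumption 2.1 hold, and let $u_0$ be smooth and vanish on no interval. Suppose that the iteration is defined and that $u_k\to u$ in measure near $\sigma$.*

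*(a) For large $k$, $u_k$ has exactly one zero $z_k$ in a fixed neighbourhood of $\sigma$, and $|z_k-\sigma|\le C/E_{k-k_0}$ for some $C$ and $k_0$.*

*(b) There are $\psi\in C_c^\infty(\mathbb R)$, arbitrarily small in any $C^m$ norm, with the following property. The iteration from $u_0+\psi$ is defined, and on a fixed open interval with endpoint $\sigma$, all late iterates have the sign opposite to that of $u$.*

*Consequently, the smooth initial policies from which PI-lambda converges to $\Phi'$ in $L^2_{\rm loc}$ form a set with empty interior in every $C^m$ norm.*

**Remark.** Convergence in the weighted norm of [1] implies convergence in $L^2_{\rm loc}$. In (b), the computed feedback permanently steers an interval of states in the wrong direction.

*Proof.* After reflecting $x$ if necessary, $f(\sigma)<0$. By (2.2), we can choose $N=[\sigma-r,\sigma+r]$ and positive constants such that $c_0\le-f\le C_0$ on $N$, with $2\eta\le u\le M-1$ to the left of $\sigma$ and $u\le-2\eta$ to the right. All iterates are continuous on $N$. Formula (2.4) gives the following rule.

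(∗) If the trajectory of $-u_k$ from $x\in N$ stays in $N$ forever, then $u_{k+1}(x)<0$. The same holds if it reaches, at a positive time and without leaving $N$, a point where $u_{k+1}\le0$.

*Proof of (a).* By convergence in measure, $u_k$ has a zero at $\sigma+o(1)$. Let $z_k$ be its first zero in $N$. By (∗), $u_{k+1}<0$ between any two zeros of $u_k$ in $N$. Convergence in measure then forces $z_k\to\sigma$, and $u_k>0$ on $[\sigma-r,z_k)$ for large $k$.

A trajectory starting in $[z_k,\sigma+r/2]$ cannot cross $z_k$. It either stays in $N$ or traverses $(\sigma+r/2,\sigma+r)$, where $u_{k+1}$ takes a negative value. So $u_{k+1}<0$ on $[z_k,\sigma+r/2]$, and $z_{k+1}<z_k$. By (∗), also $u_{k+1}<0$ on $(z_{k+1},z_k)$. Thus, for large $k$, $z_k$ is the only zero in $[\sigma-r,\sigma+r/2]$, and $z_k\downarrow\sigma$.

By (2.3), $u_k$ is decreasing on $[\sigma-r,\sigma]$ for large $k$. Let $J$ be centred at $\sigma$, with length $\min\{L,r\}$ and left endpoint $x_0$. Monotonicity and convergence in measure give $\eta\le u_k(x_0)\le M$ for large $k$. So Lemma 3.1 applies for some $K\geq 1$, with $z_\infty=\sigma$.

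*Proof of (b).* We perturb $u_K$ and run the iteration backwards. If $u_k$ is smooth and nonzero on an interval, then $u_{k+1}$ is smooth there. It is also nonconstant, since otherwise $f$ would be constant by (2.3). Shrinking intervals successively, we find a compact interval $I\subset(x_0,\sigma)$ on which $u_0,\dots,u_K$ are smooth, and on which these functions and $u_1',\dots,u_K'$ have no zeros.

Let $\omega\ge0$ be smooth, nonzero and supported in the interior of $I$. For small $\kappa>0$, set $\tilde u_K=u_K+\kappa\omega$. For $k=K-1,\dots,0$, set $\tilde u_k=u_k$ outside $I$, and
$$\tilde u_k=\frac{f-\rho\tilde u_{k+1}}{\tilde u_{k+1}'}\quad\text{on }I .$$
Each difference $\tilde u_k-u_k$ is supported in $\operatorname{supp}\omega$ and tends to zero in $C^\infty$ as $\kappa\to0$.

These functions are successive iterates. Indeed, let $\hat u$ be the image of $\tilde u_k$ under (2.4). It equals $u_{k+1}$ at every point whose trajectory avoids $\operatorname{supp}\omega$. On the component of $\{\tilde u_k\ne0\}$ that contains $I$, the functions $\hat u$ and $\tilde u_{k+1}$ solve the same nonsingular linear equation. They agree at the downstream end of $I$, so they coincide.

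Now continue the sequence $\tilde u_k$ by (2.4). Since $u_k(x_0)>0\ge u_k(z_K)$ for $k\ge K$, no trajectory enters $(x_0,z_K)$ from outside. By induction the new iterates are defined and equal $u_k$ outside this interval. Lemma 3.2 gives $\tilde z_\infty>\sigma$. Hence $\tilde u_k>0$ on $(\sigma,\tilde z_\infty)$ for all $k\ge K$, while $u\le-2\eta$ there. Take $\psi=\tilde u_0-u_0$.

For the last assertion, note that for any smooth $u_0$, the function $u_0+c$ vanishes on no interval for all but countably many constants $c$. $\square$

### 3.3. Convergence analysis at every discount

**Theorem 3.4.** *Under Assumption 2.2, let $\rho>0$ and let $u_0$ be bounded and smooth. For $k\ge1$, $u_k$ is strictly decreasing with a single zero $z_k$. The sequence $z_k$ is monotone and stays between $z_1$ and $0$. Outside every neighbourhood of $z_\infty=\lim z_k$, the iterates converge uniformly to a classical solution of $\rho v+vv'=f$.*

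*Proof.* Trajectories on the line preserve order, so (2.4) makes $u_k$ strictly decreasing for $k\geq1$. The function $u_1$ is continuous with limits $f(\pm\infty)/\rho$, so it has a zero.

If $z_k=0$, then $z_{k+1}=0$. If $z_k>0$, the trajectory from $0$ moves left, so $u_{k+1}(0)>0>u_{k+1}(z_k)$ and $0<z_{k+1}<z_k$. The case $z_k<0$ is symmetric.

For $k\ge1$, trajectories of $-u_k$ move apart and have uniformly bounded speed. So (2.4) gives $u_{k+1}(x)-u_{k+1}(y)\ge c(y-x)$ for $x<y$ in any compact set, with $c>0$ independent of $k$. Fix $\gamma>0$. For some $b>0$ and all large $k$, it follows that $u_k\ge b$ on $H=(-\infty,z_\infty-\gamma]$.

On $H$ we then have $f\le\rho u_k\le f(-\infty)$ for large $k$, and (2.3) gives
$$|u_k'|\le\beta:=(f(-\infty)-f)/b .$$
The difference $w_k=u_{k+1}-u_k$ solves $\rho w_k+u_kw_k'=-u_k'w_{k-1}$. Hence
$$|w_k(x)|\le\int_0^\infty e^{-\rho t}\big(\beta|w_{k-1}|\big)(x(t))\,dt,\qquad x(t)\le x-bt .$$

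Choose $R$ with $\beta\le\rho/4$ on $(-\infty,-R]$. Let $q(x)=e^{\kappa(x+R)_+}$ with $\kappa=4\sup_H\beta/b$. In the integral $\int_0^\infty e^{-\rho t}(\beta q)(x(t))\,dt$, the times with $x(t)\le-R$ contribute at most $1/4$, and the others at most $q(x)/4$. So $\sup_H|w_k|/q$ is at least halved at each step. The iterates converge uniformly on $H$, and so do their derivatives by (2.3). The right half-line is treated in the same way. $\square$

**Corollary 3.5.** *Under Assumptions 2.1 and 2.2, let $u_0$ be bounded and smooth. PI-lambda converges from $u_0+c$ for every constant $c$, but its limit is $\Phi'$ for at most one $c$.*

*Proof.* Since $f$ decreases, (2.4) preserves the pointwise order. If two constants succeeded, so would every smooth function between the two initial guesses. This contradicts Theorem 3.3. $\square$

## 4. Analysis of PI-lambda in Finite Horizon

In this section $M=\sup|\varphi|$, so $|u_k|\le M$ for $k\ge1$. For a fixed label $\xi$, we write
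$$D_k(t)=X_k(t,\xi)-\xi-t\varphi(\xi).$$
Since $u_k(t,X_k)=\varphi(\xi)$,
$$\dot D_{k+1}=u_k(t,X_{k+1})-u_k(t,X_k). \tag{4.1}$$

### 4.1. Convergence analysis past the shock

**Theorem 4.1.** *Under Assumption 2.3, for every $T$, every $u_0\in\mathcal G$ and every $t\in[0,T]$, the sequence $u_k(t,x)$ converges for all but countably many $x$.*

*Proof.* Let $k\ge2$. If $\varphi$ is maximal at $\xi$, then $\dot X_k\le\max\varphi=u_k(t,X_k)$. So trajectories of $u_k$ cannot cross the curve $X_k(\cdot,\xi)$ from right to left. At a minimum of $\varphi$ the direction is reversed.

Let $P$ be one of the intervals in Assumption 2.3, and put $I_k(t)=X_k(t,P)$.

*Case 1: $\varphi$ is nonincreasing on $P$.* The moving interval $I_k$ is forward invariant under the flow of $u_k$, so $I_{k+1}\subset I_k$. Since $u_k$ is nonincreasing on $I_k$, (4.1) shows, for $\xi\in P$, that $\dot D_{k+1}$ is zero or has the sign of $D_k-D_{k+1}$. Hence
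$$\frac d{dt}|D_k-D_{k+1}|\le|\dot D_k|-|\dot D_{k+1}|\quad\text{a.e.}$$
Integrating and summing over $k$ gives
$$\sum_{k\ge2}|X_{k+1}(t,\xi)-X_k(t,\xi)|\le\int_0^t|\dot D_2|\le2Mt .$$
The increasing maps $X_k(t,\cdot)$ thus converge on $P$. Their inverses, and hence $u_k(t,\cdot)$, converge at all but countably many points of $\bigcap_kI_k(t)$.

*Case 2: $\varphi$ is nondecreasing on $P$.* Now $I_k$ is backward invariant under the flow of $u_k$, and $I_k\subset I_{k+1}$. The finite endpoints are monotone in $k$ and $M$-Lipschitz in $t$, so they converge uniformly. Let $\epsilon_n\to0$ bound the distance between corresponding endpoints with indices at least $n$.

Let $\bar u_{k+1}(t,x)$ be the value of $u_{k+1}(t,\cdot)$ at the projection of $x$ onto $I_k(t)$. It is nondecreasing in $x$. Put $e_{k,l}(t)=\sup_x|\bar u_k-\bar u_l|$.

Take $k,l>n\geq2$. Follow the backward trajectories $\gamma$ of $u_k$ and $\tilde\gamma$ of $u_l$ from the projections of $x$ onto $I_k(t)$ and $I_l(t)$. They start within $\epsilon_n$ of each other. Whenever $\tilde\gamma-\gamma>\epsilon_n$, we have $\gamma\le\sup I_{k-1}$ and $\tilde\gamma\ge\inf I_{l-1}$. At such times
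$$u_k(\gamma)\le\bar u_k(\gamma),\qquad u_l(\tilde\gamma)\ge\bar u_l(\tilde\gamma)\ge\bar u_l(\gamma),$$
so the gap grows backwards in time at rate at most $e_{k,l}$. The same holds with the two trajectories exchanged. Therefore
$$e_{k+1,l+1}(t)\le\|\varphi'\|_\infty\Big(\epsilon_n+\int_0^te_{k,l}\Big).$$

The bounded function $e=\limsup_{k,l\to\infty}e_{k,l}$ satisfies $e(t)\le\|\varphi'\|_\infty\int_0^te$, so it vanishes. Thus $u_k(t,\cdot)$ converges on $\bigcup_kI_k(t)$.

Since $|X_k-\xi|\le Mt$, the limit intervals of the two cases cover the line except for countably many endpoints. $\square$

### 4.2. Freezing of the shock

From now on Assumption 2.4 holds. A translation, a Galilean shift and a scaling of time give $t_*=1$ and
$$\varphi(\xi)=-\xi+b\,\xi^{2n+1}+O(\xi^{2n+2}),\qquad b>0 .$$
For $t\le t_0<1$, the solution $u$ is classical with bounded derivatives, and
$$(\partial_t+u_k\partial_x)(u_{k+1}-u)=-(u_k-u)\,\partial_xu .$$
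This gives the classical estimate
$$\|u_{k+1}(t)-u(t)\|_\infty\le2M(Ct)^k/k!\qquad(t\le t_0), \tag{4.2}$$
where $C$ depends on $t_0$ but not on $u_0$. We now suppose that $T>1$.

**Lemma 4.2.** *There are $\ell,R>0$ such that, for every $t_1>1$ close to $1$, there is $K\geq2$ with the following property. For all $u_0\in\mathcal G$, $k\ge K$ and $t\le t_1$,*
$$\partial_xu_k(t,x)\le-\tfrac12\quad(|x|\le3\ell),\qquad|X_k(t,\xi)|\le\ell\quad(|\xi|\le R).$$

*Proof.* For $t\le1$, the map $\chi(t,\xi)=\xi+t\varphi(\xi)$ is strictly increasing in $\xi$ and fixes $0$. By (4.2) and the speed bound,
$$|X_k(t,\xi)-\chi(\min\{t,1\},\xi)|\le M(t_1-1)+o(1)$$
uniformly in $t\le t_1$, $\xi$ and $u_0$.

Choose $R_0$ such that, on $[-R_0,R_0]$, $\varphi'\le-\frac12$ and $\varphi''$ vanishes only at $0$. Put $R_1=R_0/2$. For $t_1$ close to $1$ and large $k$, we have $X_k(t,[-R_1,R_1])\subset X_{k-1}(t,[-R_0,R_0])$, and $\partial_xu_{k-1}\le0$ on the latter set. So for $|\xi|\le R_1$,
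$$-\partial_xu_k(t,X_k(t,\xi))=-\varphi'(\xi)\exp\int_0^t-\partial_xu_{k-1}(t',X_k(t',\xi))\,dt'\ \ge\ \tfrac12. \tag{4.3}$$
It remains to choose $\ell$ and $R$ so that $|\chi(t,\pm R_1)|>4\ell$ and $|\chi(t,\pm R)|<\ell/2$ for all $t\le1$. $\square$

We next describe the entropy solution near its first singularity. We have $u(t,x)=\varphi(\xi)$, where $\xi$ minimizes $th(\xi)+\xi^2/2-x\xi$. For $t=1+\tau$ close to $1$ and $|x|\le3\ell$, the minimizers lie in $[-R_1,R_1]$. There this function fails to be convex on a single interval.

So $u(t,\cdot)$ is strictly decreasing on $[-3\ell,3\ell]$, with a single shock $s(t)$ that has absorbed the labels in an interval $[\xi_-(t),\xi_+(t)]$. Take $h(0)=0$. Under the scaling $\xi=\tau^{1/(2n)}y$, the function $th(\xi)+\xi^2/2$, divided by $\tau^{1+1/n}$, converges to $-y^2/2+by^{2n+2}/(2n+2)$. Hence
$$\xi_\pm=\pm(\tau/b)^{1/(2n)}(1+o(1)),\qquad\dot s=\tfrac12\big(\varphi(\xi_-)+\varphi(\xi_+)\big)=o(\tau^{1/(2n)}).$$

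For $|\xi|\le R$, let $X(t,\xi)$ be the point where $u(t,\cdot)$ crosses the level $\varphi(\xi)$. It equals $\chi(t,\xi)$ until the label is absorbed, and $s(t)$ afterwards.

Fix $t_1=1+\tau$ and $r=\kappa_0\tau^{1/(2n)}$, choosing first $\kappa_0$ and then $\tau$ small. With $W=(1+\tau/2,\,t_1)$, we then have $2r\le R$, $2M\tau\le\ell$, and:

- **(i)** $-\varphi'\ge\nu$ on $[-2r,2r]$, for a constant $\nu$ with $1/\nu\le1+\tau/2$;
- **(ii)** $X(t,\xi)=s(t)$ for $t\in W$ and $|\xi|\le2r$;
- **(iii)** $\varphi(r)<\dot s<\varphi(-r)$ on $(1,t_1]$.

Let $\mathcal S$ be the set of $u_0\in\mathcal G$ for which $X_k(t,\xi)\to X(t,\xi)$ whenever $t\le t_1$ and $|\xi|\le R$.

If $u_k\to u$ in $L^1_{\rm loc}$, then $u_0\in\mathcal S$. Indeed, suppose that $X_k(t,\xi)\ge X(t,\xi)+\epsilon$ along a subsequence. All these curves are $M$-Lipschitz, so $u_k\ge\varphi(\xi)>u$ on a fixed open set along that subsequence, which is impossible. The other side is symmetric.

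Below, a *trapezoid* is a set
$$\Delta=\{(t,x):t'\le t\le t'',\ |x-x'|\le d+M(t''-t)\}\subset[0,t_1]\times[-2\ell,2\ell].$$

**Lemma 4.3.** *Let $\zeta_k(t)$, $k\ge K$, be $C^1$ functions with $|\zeta_k|\le\ell$, $\zeta_{k+1}\le\zeta_k$ and $\dot\zeta_{k+1}\le\frac12(\zeta_k-\zeta_{k+1})$. Suppose that*
$$\tilde u_k(t,x)\ge u_k(t,x-\zeta_k(t)) \tag{4.4}$$
*holds on $\Delta$ for $k=K$, and on the base $t=t'$ for all $k\ge K$. Then it holds on $\Delta$ for all $k\ge K$.*

*Proof.* Assume (4.4) for $k$. A backward trajectory $\gamma$ of $\tilde u_k$ stays in $\Delta$ until it reaches the base, and $\tilde u_{k+1}$ is constant along it. Moreover,
$$\frac d{dt}u_{k+1}(t,\gamma-\zeta_{k+1})=\big[\tilde u_k(t,\gamma)-u_k(t,\gamma-\zeta_{k+1})-\dot\zeta_{k+1}\big]\,\partial_xu_{k+1}.$$
By (4.4) and Lemma 4.2, the bracket is at least $\frac12(\zeta_k-\zeta_{k+1})-\dot\zeta_{k+1}\ge0$. So the derivative is nonpositive, and the inequality on the base propagates. $\square$

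**Lemma 4.4.** *Let $u_0\in\mathcal S$ be real-analytic on each of finitely many closed time strips covering $[0,T]\times\mathbb R$. For all but finitely many $t\in W$, there are $C$ and $k_0$ such that*
$$|X_k(t,0)-s(t)|\le C/E_{k-k_0}\qquad(k\ge k_0).$$

*Proof.* *Step 1: monotonicity in $k$.* Fix $\xi\in[r,2r]$. For $k\ge K$, (4.1) reads $\dot D_{k+1}=a_k(D_k-D_{k+1})$ with a continuous coefficient $a_k\ge\frac12$. Hence $\dot D_{k+1}(t)$ has the sign of
$$\int_0^t\exp\Big(\int_0^{t'}a_k\Big)\dot D_k(t')\,dt'.$$
Let $N_k(t)$ be the number of sign changes of $\dot D_k$ on $[0,t]$. By Rolle's argument, $N_{k+1}(t)\le N_k(t)$. Also $N_K(t_1)<\infty$, because the iterates are analytic on each strip.

The limit $N=\lim N_k$ is therefore a nondecreasing step function with finitely many jumps. If $N(t')=N(t'')$, then for large $k$ the function $\dot D_k$ does not change sign on $[t',t'']$.

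After $\xi$ is absorbed, $\lim D_k$ is strictly increasing by (iii), so this sign is nonnegative. Thus, apart from finitely many times, every time after absorption has a neighbourhood on which $X_{k+1}(\cdot,\xi)\le X_k(\cdot,\xi)$ for all large $k$. For $\xi\in[-2r,-r]$ the reverse inequality holds.

*Step 2: the slopes diverge.* For $\varrho\le 2r$ put
$$m_k(t,\varrho)=\min_{|\xi|\le\varrho}\big(-\partial_xu_k(t,X_k(t,\xi))\big).$$
For large $k$ this is nondecreasing in $t$, by (4.3). Let $r\le\varrho<\varrho'<2r$. For almost every $t$ and all large $k$,
$$X_{k+1}(t,[-\varrho,\varrho])\subset X_k(t,[-\varrho',\varrho']).$$
At the right endpoint, this follows from $X(t,\varrho)<X(t,\varrho')$ before $\varrho'$ is absorbed, and from Step 1 afterwards. The left endpoint is symmetric.

Define $m(t)=\inf_{r\le\varrho<2r}\liminf_km_k(t,\varrho)$. By (4.3), (i) and Fatou's lemma,
$$m(t)\ge\nu\exp\int_0^tm .$$
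If $m(t)<\infty$, integration gives $0<\exp(-\int_0^tm)\le1-\nu t$. Hence $m=\infty$ on $W$.

*Step 3: the tower.* Let $t\in W$ be nonexceptional in Step 1 for both labels $\pm r$. Choose $\theta>0$ and $k_0$ such that $t-\theta\in W$ and, for $k\ge k_0$, the following hold. The intervals $X_k(\cdot,[-r,r])$ are nested on $[t-\theta,t]$, and $m_k(t-\theta,r)\ge16/\theta$. Then (4.3) gives
$$m_{k+1}(t',r)\ge\frac{16}\theta\exp\int_{t-\theta}^{t'}m_k(\cdot,r)\qquad(t-\theta\le t'\le t).$$

The numbers $A_j=2^{-j-1}\theta\,m_{k_0+j}(t-2^{-j}\theta,r)$ therefore satisfy $A_0\ge8$ and $A_{j+1}\ge2^{2-j}e^{A_j}$. By induction, $A_j\ge E_j+2j+2$. In particular $m_{k_0+j}(t,r)\ge E_j/\theta$.

The interval $X_{k_0+j}(t,[-r,r])$ thus has length at most $2M\theta/E_j$. It contains $X_{k_0+j}(t,0)$, and it contains $s(t)$ by nesting and (ii). $\square$

### 4.3. Generic failure after the first shock

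**Theorem 4.5.** *Let Assumption 2.4 hold. If $T<t_*$, then $u_k\to u$ uniformly for every $u_0\in\mathcal G$. If $T>t_*$, the set of $u_0\in\mathcal G$ for which $u_k\to u$ in $L^1_{\rm loc}$ is nowhere dense.*

**Remark.** No monotonicity of $\varphi$ is needed, and the first singularity may be degenerate.

*Proof.* The first assertion is (4.2). For the second, we show that $\mathcal S$ is closed and has empty interior.

*Step 1: $\mathcal S$ is closed.* Let $u_0$ lie in its closure, and let $0<\delta\le\ell$. Choose $\tilde u_0\in\mathcal S$ so close to $u_0$ that $|\tilde u_K-u_K|\le\delta/2$ everywhere, and $|\tilde u_k-u_k|\le\delta/2$ at time $1-\tau$ for all $k\ge K$. This is possible by (4.2) and the continuous dependence of each iterate on $u_0$.

Apply Lemma 4.3 with $\zeta_k=-\delta$ on the trapezoid with $t'=1-\tau$, $t''=t_1$, $x'=0$ and $d=\ell$. Then exchange the two sequences. We obtain $|\tilde X_k(t,\xi)-X_k(t,\xi)|\le\delta$ for $k\ge K$, $|\xi|\le R$ and $1-\tau\le t\le t_1$. Earlier times are covered by (4.2). As $\delta$ is arbitrary, $u_0\in\mathcal S$.

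Suppose from now on that $\mathcal S$ contains a nonempty open set $U$.

*Step 2: a perturbation that reaches the shock.* For $u_0\in U$, $t'\in W$ and small $\kappa\neq0$, the function
$$\tilde u_0=u_0+\kappa\,(t-t')_+^2 \tag{4.5}$$
lies in $U$. The differences $w_k=\tilde u_k-u_k$ and $\tilde Y_k-Y_k$ vanish for $t\le t'$ and satisfy
$$(\partial_t+\tilde u_k\partial_x)w_{k+1}=-w_k\,\partial_xu_{k+1},\qquad(\partial_t+\tilde u_k\partial_x)(\tilde Y_{k+1}-Y_{k+1})=-w_k\,\partial_xY_{k+1}.$$

Say that $(u_0,t')$ is *$j$-regular* if $\varphi'(Y_k(t',s(t')))\ne0$ for $1\le k\le j$. Equivalently, $\partial_xu_k(t',s(t'))\ne0$ for these $k$. In that case the two equations show, by induction, that $w_j$ and $\tilde Y_{j+1}-Y_{j+1}$ each have a strict constant sign near $(t',s(t'))$ for $t>t'$.

Every pair is $0$-regular. Let $(u_0,t')$ be $j$-regular, and let $t$ be slightly larger than $t'$. The numbers $Y_{j+1}(t,s(t))$ and $\tilde Y_{j+1}(t,s(t))$ are distinct and close to $Y_{j+1}(t',s(t'))$. The zeros of $\varphi'$ are isolated, so these numbers are not both zeros. Hence $(u_0,t)$ or $(\tilde u_0,t)$ is $(j+1)$-regular.

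We thus obtain a $K$-regular pair in $U\times W$. Regularity is an open condition. After extending $u_0$ in time and convolving it with a narrow Gaussian, we may therefore assume that $u_0$ is analytic. Choose the sign of $\kappa$ in (4.5) so that $w_K>0$ near $(t',s(t'))$ for $t>t'$.

*Step 3: the displacement survives.* Take a small trapezoid $\Delta$ in that neighbourhood, with base at time $t'$, centre $x'=s(t')$ and $M(t''-t')<d$. The shock runs through its interior. Lemma 4.3 with $\zeta_k=0$ gives $\tilde u_k\ge u_k$ on $\Delta$ for all $k\ge K$.

Fix $\bar t\in(t',t'')$. On the compact set $\Delta\cap\{t\ge\bar t\}$ we have $w_K>0$. So $\tilde u_K(t,x)\ge u_K(t,x-\delta)$ there for some small $\delta>0$. Define
$$\zeta_{K+j}(t)=\delta e^{-y}\sum_{i\ge j}\frac{y^i}{i!},\qquad y=\frac{t-\bar t}2 .$$
These functions decrease in $j$, satisfy $\dot\zeta_{k+1}=\frac12(\zeta_k-\zeta_{k+1})$, and vanish at $\bar t$ for $j\ge1$. Lemma 4.3 gives (4.4) on $\Delta\cap\{t\ge\bar t\}$.

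Choose $t\in(\bar t,t'')$ at which Lemma 4.4 applies to both $u_0$ and $\tilde u_0$. For large $k$, evaluate (4.4) at $x=\tilde X_k(t,0)$, where $\tilde u_k=0$. Since $u_k(t,\cdot)$ is strictly decreasing on $[-3\ell,3\ell]$ and vanishes at $X_k(t,0)$,
$$\tilde X_k(t,0)-X_k(t,0)\ge\zeta_k(t)\ge\delta e^{-y}\frac{y^{k-K}}{(k-K)!}.$$
By Lemma 4.4, the left side is at most $C/E_{k-k_0}$ for some $C$ and $k_0$. This is impossible for large $k$. $\square$

Theorems 4.1 and 4.5 together give the following.

**Corollary 4.6.** *Under Assumptions 2.3 and 2.4, let $T>t_*$. For an open dense set of initial policies, PI-lambda converges almost everywhere to a function that differs from $\partial_x\Phi$ on a set of positive measure.*

## 5. Examples

### 5.1. A misplaced Skiba point

Take $\rho=1$, $g_1=0$ and, first, $V=\min\{2x,-x\}$. Define $u=2$ for $x\le0$ and $u=-1$ for $x>\sigma$. In between, define $u\in[1,2]$ by
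$$x=2-u-\log\frac3{1+u},\qquad\text{so that}\qquad\sigma=1-\log\tfrac32\approx0.59 .$$
The function $V-u^2/2$ is Lipschitz and concave, and its derivative is $u$. It is therefore the viscosity solution $\Phi$ of the HJE.

To obtain smooth data, let $V_\epsilon(0)=0$ and
$$V_\epsilon'=f_\epsilon=\frac{2(1-e^{x/\epsilon})}{1+2e^{x/\epsilon}} .$$
The value functions $\Phi_\epsilon$ are concave and converge uniformly to $\Phi$. Moreover, $\frac12(\Phi_\epsilon')^2=V_\epsilon-\Phi_\epsilon\ge\frac12-o(1)$. So $\Phi_\epsilon'$ changes sign by a jump at a point $\sigma_\epsilon\to\sigma$, and Assumptions 2.1 and 2.2 hold for small $\epsilon$.

From $u_0=0$ we get $z_k=0$ for all $k\ge1$. PI-lambda converges, but it sends all states in $(0,\sigma_\epsilon)$ to the right, while the optimal feedback sends them to the left. By Theorem 3.4, it also fails whenever $z_1<\sigma_\epsilon$.

The same example can be realized under the standing assumption of [1], including strict convexity of the running cost. Let $\omega\ge0$ be a smooth bump function with $f_\epsilon'+\omega\ge-\frac18$. Set
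$$g_1''=-\omega/A,\qquad g_1(0)=A,\qquad g_1'(0)=\tfrac12,\qquad V'=f_\epsilon+g_1-g_1g_1' .$$
As $A\to\infty$, $V''$ converges uniformly to $f_\epsilon'+\frac14+\omega\ge\frac18$. The forcing is still $f_\epsilon$. Integration by parts in the cost shows that the value function changes by a primitive of $g_1$, so $u$ and the iteration (2.4) are unchanged. The restriction on the discount in [1] therefore cannot be dropped if the limit is to be the value-gradient.

### 5.2. Fronts, waves and bumps

Corollary 4.6 applies to $\varphi=-\tanh x$ and $\varphi=-\sin x$ for $T>1$. It applies to $\varphi=e^{-x^2}$ for $T>\sqrt{e/2}$.

The tower is visible after a few steps. For $\varphi=-\sin x$ and $u_0=0$, formula (4.3) shows that the slopes $m_k(t)=-\partial_xu_k(t,0)$ satisfy $m_{k+1}=\exp\int_0^tm_k$. At $t=2$, the first three are $1$, about $7.4$ and about $595$. The fourth exceeds $10^{40}$.

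## 6. Conclusion

For the one-dimensional problems studied here, PI-lambda cannot locate a corner robustly. The switch freezes before the initial policy is forgotten. Under Assumption 2.2 or 2.3 the iteration still converges, so small differences between successive iterates do not certify optimality.

These results concern the exact iteration. The implementation in [1] fits a smooth function to both values and gradients, and we have not analysed it. At a misplaced switch the costs of the two branches differ, which value data can detect and gradient data cannot. Whether fitting values moves the switch to the correct position is a natural next question.

We also leave open generic failure in higher dimensions, a discounted corner located exactly at a steady state, and convergence on long horizons without Assumption 2.3.
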